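# Exact certification of ReLU controllers for polytopic systems with a number of binary variables logarithmic in the width

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the mixed-integer linear programs (MILPs) that certify a ReLU network trained to replace a traditional controller of a linear system with polytopic uncertainty. Fabiani and Goulart compute the worst-case approximation error and its Lipschitz constant under two nondegeneracy assumptions. They use one binary variable per neuron and, for a selection-based controller, a further number quadratic in the number of facets of the invariant set. First, we give an exact formulation, over a box, of any ReLU network with $n$ inputs and hidden widths $n_1,\dots,n_L$ that uses $n\sum_j(\lceil\log_2(1+n_j/n)\rceil+3)$ binaries. For fixed $n$ and $L$, its size is linear in the number of neurons. When all widths exceed $n$, the count is worst-case optimal up to $5nL$. Then, we compute both quantities exactly without either assumption, using logarithmically many binaries for fixed depth and fixed state and input dimensions. Finally, rescaling the biases turns the certified ultimate bound into exponential stability. The results concern the size of the MILPs, not solver time.

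## 1 Introduction

Polytopic models describe linear plants whose matrices vary in a known convex set. Constrained stabilization of such plants is classically achieved with a polyhedral control Lyapunov function and a piecewise-affine (PWA) feedback [4]. Since this feedback may be expensive to evaluate, it is attractive to replace it with a network of rectified linear units (ReLUs), provided that the replacement can be certified offline.

### 1.1 Mixed-integer certificates: strengths and weaknesses

Fabiani and Goulart [1] prove that a small worst-case approximation error implies ultimate boundedness. Their main computational result [1, Th. 3] expresses this error, and its Lipschitz constant, as optimal values of MILPs. Related certificates appear in [2, 3, 5].

These methods are exact, but they need many binary variables. The network formulations we know of spend one binary per neuron [6, 7], except for neurons fixed by bound tightening [8]. The selection-based controller is encoded in [1] by one optimality system per facet of the invariant set, and the number of facets is identified there as a main source of computational cost. The analysis also assumes a linear independence constraint qualification (LICQ) and, following [9], a network in general position.

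Logarithmic formulations of PWA maps [10] use few binaries, but they list the affine regions. One hidden layer of $N$ neurons in dimension $n$ can already produce on the order of $N^n$ regions.

### 1.2 Proposed approach and related work

We obtain few binaries and small size together. For each layer, the binaries select only $n$ hyperplanes, which meet at an auxiliary point. The activation variables remain continuous, and linear constraints force them to equal the activation pattern at that point.

Several ingredients are classical. Cells of a hyperplane arrangement can be indexed by vertices [11, §6.1]. Duality is used to remove bilinear terms in bilevel programming [12]. Linear constraints can simulate Boolean circuits [13]. For rational weights, the last fact would allow one to compile a region-decoding algorithm into an MILP, at a size that grows with the bit length of the weights. Our formulation is explicit, and its size does not depend on the weights. To our knowledge, it is new.

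### 1.3 Summary of contributions

Consider $n$ states, $m$ inputs, $M$ uncertainty generators, $p$ facets and $\ell$ input constraints. Let the network have $N$ hidden neurons in $L$ layers of widths $n_j$.

1. We formulate the graph of any such network over a box with $O(n\sum_j\log(2+n_j/n))$ binaries and size $O((n+L)N+n^2L+m)$ (Theorem 1).
2. We strengthen [1, Th. 3] by removing both nondegeneracy assumptions and reducing the number of binaries (Theorem 3). For the selection-based controller, this number drops from at least $N+3p(\ell+pM)$ to
$$O\Big(n\sum_j\log(2+n_j/n)+m\log(\ell+pM)\Big).$$
3. We test the underlying contraction guarantee exactly, and we obtain exponential stability from the error condition of [1] by rescaling the biases (Propositions 1 and 2).
4. When all widths exceed $n$, we show that the count in Theorem 1 is worst-case optimal up to $5nL$, even among convex formulations with general integer variables (Theorem 4). For bounded gains and independent random biases of bounded density, the factor $L$ can be avoided with high probability (Proposition 3).

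### Notation

We write $\mathbb B=\{0,1\}$ and $t_+=\max\{t,0\}$. The symbol $\circ$ is the entrywise product, $[z>a]$ is the vector of indicators of $z_i>a$, and $\mathrm{col}(\cdot)$ stacks its arguments. The row $h$ of $F$ is $F_h$. Both a vector norm and its induced norm are denoted by $\|\cdot\|_\alpha$, and $\mathcal L_\alpha(f,\mathcal S)$ is the corresponding Lipschitz constant of $f$ on $\mathcal S$. Logarithms are in base 2, and $O(\cdot)$ hides absolute constants.

## 2 On the certification of approximate controllers for polytopic systems

We consider the system
$$x^+=\sum_{i=1}^M w_i(A_ix+B_iu),\qquad w\ge0,\quad \mathbf 1^\top w=1,\tag{1}$$
where $x\in\mathbb R^n$, $u\in\mathbb R^m$, and $w$ may change at every step. The input set $\mathcal U=\{u\mid Du\le d\}$, with $D\in\mathbb R^{\ell\times m}$, is bounded and contains the origin. The set $\mathcal S=\{x\mid Fx\le\mathbf 1\}$, with $F\in\mathbb R^{p\times n}$, is bounded and satisfies the state constraints. Define
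$$\Psi(x)=\max_hF_hx,\qquad \Psi^+(x,u)=\max_i\Psi(A_ix+B_iu).$$
By convexity, $\Psi^+(x,u)$ is the largest value of $\Psi(x^+)$ over all $w$.

**Standing Assumption 1.** There is $\lambda\in(0,1)$ such that every $x\in\mathcal S$ admits $u\in\mathcal U$ with $\Psi^+(x,u)\le\lambda\Psi(x)$. □

### 2.1 Traditional controllers

We treat the three laws considered in [1]. Attach an input $u_v$ to each of the $V$ vertices $x_v$ of $\mathcal S$. Given a triangulation of $\mathcal S$ into $T$ simplices with apex at the origin, the first law is
$$\Phi(x)=U^{(h)}(X^{(h)})^{-1}x\quad\text{on simplex }h,\tag{2}$$
where $X^{(h)}$ and $U^{(h)}$ collect the nonzero vertices of the simplex and their inputs. The second is
$$\Phi(x)=\sum_v\theta_vu_v,\qquad \theta=\operatorname{argmin}\Big\{\tfrac12\|\theta\|_2^2\ \Big|\ \theta\ge0,\ \sum_v\theta_vx_v=x,\ \mathbf 1^\top\theta=1\Big\}.\tag{3}$$
The third is the selection-based law, with $H\succ0$:
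$$\Phi(x)=\operatorname{argmin}\big\{\tfrac12v^\top Hv+x^\top Pv\ \big|\ v\in\mathcal U,\ \Psi^+(x,v)\le\lambda\Psi(x)\big\}.\tag{4}$$

### 2.2 The available certificate

A ReLU network with hidden widths $n_1,\dots,n_L$ and $N=\sum_jn_j$ is given by
$$z^1=W^1x+c^1,\qquad z^{j+1}=W^{j+1}z^j_++c^{j+1},\qquad \Phi_{\rm NN}(x)=z^{L+1}.\tag{5}$$
For $\alpha\in\{1,\infty\}$, let $e=\Phi_{\rm NN}-\Phi$ and $\bar e_\alpha=\max_{x\in\mathcal S}\|e(x)\|_\alpha$. Choose $\tau$ so that $\Psi(B_iv)\le\tau\|v\|_\alpha$ for all $i$ and $v$.

Suppose that $\Psi^+(x,\Phi(x))\le\lambda\Psi(x)$ on $\mathcal S$, and fix $b\in(0,1)$ and $\rho\in(\lambda,1)$. The proof of [1, Prop. 1] shows that
$$\tau\bar e_\alpha\le(\rho-\lambda)b\tag{6}$$
makes the trajectories under $\Phi_{\rm NN}$ converge to $b\mathcal S$ at rate $\rho$.

For the law (4), the MILP for $\bar e_\alpha$ in [1] contains three binary vectors of length $\ell+pM$ for each facet, besides the $N$ binaries of the network. Its LICQ assumption is also restrictive. At $x=0$ the minimizer of (4) is $v=0$, where all $pM$ contraction constraints are active. The LICQ therefore fails at the origin whenever $pM>m$.

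## 3 Technical preliminaries

**Definition 1** (Formulation). A *formulation* of a set $\mathcal G$ with $q$ *binaries* is a finite system of linear constraints in $(g,y,\delta)$, with $y$ real and $\delta\in\mathbb B^q$, that is

- *sound*: every solution has $g\in\mathcal G$;
- *complete*: every $g\in\mathcal G$ extends to a solution.

Its *size* is the number of variables plus the number of constraints. □

### 3.1 Products with bits

A *bit* is a variable that belongs to $\mathbb B$ in every solution. It may be one of the declared binaries, or a continuous variable that the constraints force to be $0$ or $1$.

The product $t=\delta g$ of a bit $\delta$ and an affine expression $g$ will always stand for the standard constraints
$$|t|\le\Gamma\delta,\qquad |t-g|\le\Gamma(1-\delta).\tag{7}$$
For $\delta\in\mathbb B$, these imply $t=\delta g$ for any $\Gamma>0$. Conversely, $t=\delta g$ satisfies them when $|g|\le\Gamma$. Soundness thus never depends on $\Gamma$. For completeness, it suffices to exhibit uniformly bounded solutions and then take $\Gamma$ large.

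An AND gate is a product of bits, and a NOT gate is $1-\delta$. Hence a Boolean circuit fed with bits produces bits, at constant size per gate and with no new binaries.

### 3.2 Selecting a few indices out of many

For integers $1\le k\le K$, set
$$\beta(K,k)=k\big(\lceil\log(K/k)\rceil+2\big).$$
The next lemma implements the Elias–Fano code [14].

**Lemma 1.** There is a linear system of size $O(kK)$, with $\beta(K,k)$ binaries, whose output $\chi\in\mathbb R^K$ consists of bits and can equal any vector of $\mathbb B^K$ with at most $k$ ones. □

*Proof.* Let $t=\lceil\log(K/k)\rceil$, and label the indices by distinct pairs $(a,o)\in\{0,\dots,k-1\}\times\mathbb B^t$. List a subset of at most $k$ indices as $(a_1,o_1),(a_2,o_2),\dots$ with $a_1\le a_2\le\cdots$. Store the words $o_i$ in $kt$ binaries. Use $2k$ more binaries for a word with ones exactly at the positions $a_i+i$.

The pair $(a,o)$ belongs to the subset if and only if, for some $i\le k$, the $i$-th one is at position $a+i$ and $o_i=o$. The predicates "exactly $i$ of the first $r$ entries are ones" are computed by recursion on $r$ with $O(k^2)$ gates. The predicates $o_i=o$ take $O(k2^t)=O(K)$ gates. Combining them takes $O(kK)$ gates. ■

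We call $\chi$ a *$(K,k)$-selector*. To a $(K,1)$-selector we always add the constraint $\mathbf 1^\top\chi=1$.

## 4 Mixed-integer characterization of ReLU networks and traditional controllers

We begin with the network, for which the following result holds.

**Theorem 1.** Let $R>0$. For arbitrary real weights and biases, the graph of $\Phi_{\rm NN}$ over $[-R,R]^n$ has a formulation of size $O((n+L)N+n^2L+m)$ with
$$q_{\rm NN}=n\sum_{j=1}^L\Big(\big\lceil\log(1+n_j/n)\big\rceil+3\Big)\tag{8}$$
binaries. □

The proof has three steps:

1. We show that one exact inner product suffices to force a whole vector of bits.
2. We express that inner product linearly at an auxiliary point lying on $n$ selected hyperplanes.
3. We use the resulting bits in the next layer, and finally impose them on the state $x$.

The first step is the following observation.

**Lemma 2.** Let $\gamma>0$, $z\in\mathbb R^k$, $s\in[0,1]^k$ and $r=s^\top z$. The system
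$$\begin{aligned}
&y\ge0,&&y\ge z,&&\mathbf 1^\top y\le r,\\
&y'\ge0,&&y'\ge z-\gamma\mathbf 1,&&\mathbf 1^\top y'\le r-\gamma\mathbf 1^\top s
\end{aligned}\tag{9}$$
has a solution $(y,y')$ if and only if $s=[z>0]$ and no entry of $z$ lies in $(0,\gamma)$. □

*Proof.* Suppose that (9) holds. We have $s_iz_i\le(z_i)_+\le y_i$ for every $i$, while $\sum_iy_i\le\sum_is_iz_i$. Hence $s_iz_i=(z_i)_+$, so $z_i>0$ forces $s_i=1$. Likewise, the second line gives $s_i(z_i-\gamma)=(z_i-\gamma)_+$, so $z_i<\gamma$ forces $s_i=0$. This proves necessity. For sufficiency, take $y=z_+$ and $y'=(z-\gamma\mathbf 1)_+$. ■

For the second step, given $s^j\in\mathbb B^{n_j}$, define the *frozen* maps
$$\zeta^1(\xi)=W^1\xi+c^1,\qquad \zeta^{j+1}(\xi)=W^{j+1}\big(s^j\circ\zeta^j(\xi)\big)+c^{j+1}.\tag{10}$$
The map $\zeta^j$ is affine in $\xi$ and depends only on $s^1,\dots,s^{j-1}$.

For $\nu\in\mathbb R^{n_j}$, put $\nu^j=\nu$ and $\nu^i=s^i\circ\big((W^{i+1})^\top\nu^{i+1}\big)$ for $i=j-1,\dots,1$. Repeated substitution in (10) gives
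$$\nu^\top\zeta^j(\xi)=(\nu^1)^\top W^1\xi+\sum_{i=1}^j(\nu^i)^\top c^i\qquad\text{for all }\xi.\tag{11}$$
Suppose that $s^1,\dots,s^{j-1}$ are bits. Then (10) expresses $\zeta^j(\xi)$ for a variable $\xi$, and (11) expresses the coefficients of $\nu^\top\zeta^j(\cdot)$ for a variable $\nu$. Each operation uses at most $N$ products (7).

*Proof of Theorem 1.* For each layer $j$ we introduce a block with its own auxiliary variables. Let
$$f(\xi)=\mathrm{col}\big(\zeta^j(\xi),\ \zeta^j(\xi)-\gamma\mathbf 1,\ \xi-R\mathbf 1,\ \xi+R\mathbf 1\big)\in\mathbb R^{2n_j+2n},$$
and let $\chi$ be a $(2n_j+2n,n)$-selector. With continuous variables $\xi$, $\mu$, $r$ and $s^j\in[0,1]^{n_j}$, impose
$$\chi\circ f(\xi)=0,\qquad(\mathbf 1-\chi)\circ\mu=0,\tag{12a}$$
$$(s^j)^\top\zeta^j(\cdot)-\mu^\top f(\cdot)\equiv r,\tag{12b}$$
$$\text{system (9) with } z=\zeta^j(\xi),\ s=s^j.\tag{12c}$$

Condition (12b) is an identity between affine functions. To write it out, split $\mu=\mathrm{col}(\mu_1,\dots,\mu_4)$ according to $f$, and apply (11) to $\nu=s^j-\mu_1-\mu_2$. It becomes the $n+1$ linear equations
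$$(W^1)^\top\nu^1=\mu_3+\mu_4,\qquad r=\sum_{i\le j}(\nu^i)^\top c^i+\gamma\mathbf 1^\top\mu_2+R\mathbf 1^\top(\mu_3-\mu_4).$$
In particular, every product in block $j$ has as its bit an entry of $\chi$, of $\mathbf 1-\chi$, or of $s^1,\dots,s^{j-1}$.

After the $L$ blocks, we add the output block
$$x\in[-R,R]^n,\qquad(2s^j-\mathbf 1)\circ\zeta^j(x)\ge0\quad(j\le L),\qquad u=\zeta^{L+1}(x).\tag{13}$$
The only binaries are those of the selectors, and $\sum_j\beta(2n_j+2n,n)$ equals (8). Block $j$ has size $O(N+nn_j+n^2)$, and (13) has size $O(N+n+m)$. This gives the stated size.

*Soundness.* Assume inductively that $s^1,\dots,s^{j-1}$ are bits, so that all products in block $j$ are exact. By (12a), $\mu^\top f(\xi)=0$. Evaluating (12b) at $\xi$ then gives $r=(s^j)^\top\zeta^j(\xi)$. By Lemma 2, $s^j\in\mathbb B^{n_j}$, which closes the induction.

The sign conditions in (13) now yield $s^j\circ\zeta^j(x)=\zeta^j(x)_+$ for every $j$. Hence (10) coincides with (5) at $x$, and $u=\Phi_{\rm NN}(x)$.

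*Completeness.* The activation pattern $([z^j(x)>0])_{j\le L}$ takes finitely many values on the box. Choose one representative point for each value. Let $\gamma>0$ be no larger than any positive hidden pre-activation at any representative.

Fix $x$ in the box, and let $s$ be its pattern. Then (13) holds with $u=\Phi_{\rm NN}(x)$. For each $j$, the polytope
$$\mathcal Q_j=\{\xi\in[-R,R]^n\mid \zeta^j_i(\xi)\ge\gamma\text{ if }s^j_i=1,\ \ \zeta^j_i(\xi)\le0\text{ if }s^j_i=0\}$$
contains the representative of $s$, so it has a vertex $\xi$. At this vertex, $n$ entries of $f$ with linearly independent gradients vanish. Let $\chi$ select them.

These gradients span $\mathbb R^n$. Hence some $\mu$ supported on the selected entries makes the left-hand side of (12b) constant, and we call this constant $r$. Then (12a) and (12b) hold, and $r=(s^j)^\top\zeta^j(\xi)$. Since $\xi\in\mathcal Q_j$, Lemma 2 provides a solution of (12c).

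The values chosen in the $L$ blocks depend only on $s$, and the variables in (13) are bounded over the box. A single $\Gamma$ therefore works for all $x$. ■

The $j$-th term of (8) is smaller than $n_j$ when $n_j>6n$. In a narrower layer, one may omit (12) and declare $s^j$ binary.

We next turn to the traditional controllers. For (2), the construction below is the usual logarithmic one [10].

**Theorem 2.** Without any constraint qualification, the graph of $\Phi$ over $\mathcal S$ has a formulation with the following number $q_\Phi$ of binaries and the following size:

| Law | $q_\Phi$ | Size |
|---|---|---|
| (2) | $\beta(T,1)$ | $O(nT+m)$ |
| (3) | $\beta(2V+2n+2,\,n+1)$ | $O(nV+m)$ |
| (4) | $\beta(p,1)+\beta(\ell+pM,\,m)$ | $O(m(\ell+pM))$ |

□

*Proof.* For (2), take a $(T,1)$-selector $\chi$ and impose
$$x=\sum_hX^{(h)}\theta^h,\qquad u=\sum_hU^{(h)}\theta^h,\qquad\theta^h\ge0,\qquad\mathbf 1^\top\theta^h\le\chi_h.$$

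For (3), a feasible $\theta$ is optimal if and only if $\theta_v=(x_v^\top\eta+\eta_0)_+$ for all $v$ and some $(\eta,\eta_0)\in\mathbb R^{n+1}$. The pairs $(\eta,\eta_0)$ that give $\mathbf 1^\top\theta=1$ form a finite union of polyhedra. On each of them $\theta$ is affine and bounded, hence constant along recession directions. A single box therefore contains a suitable pair for every $x\in\mathcal S$. Apply Theorem 1 on that box to the one-layer network $(\eta,\eta_0)\mapsto\theta$, and add
$$x=\sum_v\theta_vx_v,\qquad u=\sum_v\theta_vu_v,\qquad\mathbf 1^\top\theta=1.$$
The size bound follows from $V\ge n+1$.

For (4), take a $(p,1)$-selector $\chi'$. The constraints $t\mathbf 1\ge Fx$, $t\le1$ and $\chi'\circ(t\mathbf 1-Fx)=0$ express $x\in\mathcal S$ and $t=\Psi(x)$. The $\ell+pM$ constraints of (4) then read $Cv\le g(x,t)$, with $C$ constant and $g$ affine. Take an $(\ell+pM,m)$-selector $\chi$, which exists because $\ell>m$, and impose
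$$\begin{gathered}Hv+P^\top x+C^\top\mu=0,\qquad\mu\ge0,\qquad Cv\le g(x,t),\\ \chi\circ(g(x,t)-Cv)=0,\qquad(\mathbf 1-\chi)\circ\mu=0.\end{gathered}$$
These imply the optimality conditions of a strictly convex program, so $v=\Phi(x)$.

Conversely, multipliers exist at the minimizer because the constraints are linear in $v$. By Carathéodory's theorem for cones, they can be supported on linearly independent active rows of $C$, of which there are at most $m$. For each such support, $\mu$ is a fixed linear function of the bounded vector $Hv+P^\top x$. The multipliers are thus uniformly bounded, and completeness follows. ■

## 5 Certifying the accuracy and stability of ReLU-based controllers

We can now state our main result, which strengthens [1, Th. 3]. Let $\Sigma$ be the sum of the size bounds in Theorems 1 and 2.

**Theorem 3.** Let $\alpha\in\{1,\infty\}$, let $\Phi$ be any of (2)–(4), and let $\Phi_{\rm NN}$ be any network (5). Then:

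(i) $\bar e_\alpha$ is the optimal value of an MILP of size $O(\Sigma)$;

(ii) $\mathcal L_\alpha(e,\mathcal S)$ is the optimal value of an MILP of size $O(n\Sigma)$.

Each MILP has at most $q_{\rm NN}+q_\Phi+n+m$ binaries. If the data, including any vertices and triangulation used by $\Phi$, are given as rational numbers, both MILPs can be constructed in polynomial time. □

*Proof.* Choose $R$ with $\mathcal S\subseteq[-R,R]^n$. Joining the formulations of Theorems 1 and 2 gives a formulation of the graph of $e$ over $\mathcal S$, with $q=q_{\rm NN}+q_\Phi$ binaries.

(i) We have $\|e\|_\alpha=\max_aa^\top e$, where $a$ ranges over the vertices of the dual unit ball. This ball is a cube or a cross-polytope. In dimension $k$, a vertex of either is a difference of two bit vectors, which can be decoded from at most $k$ binaries with $O(k)$ gates. Unused codewords are decoded to zero. Thus $a^\top e$ is a sum of products (7), and we maximize it.

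(ii) For $\delta\in\mathbb B^q$, let $\mathcal S_\delta$ be the polyhedron of states that are feasible with these binaries. The graph of $e$ over $\mathcal S_\delta$ is a projection of a polyhedron. It is therefore convex, so $e$ is affine on $\mathcal S_\delta$.

The sets $\mathcal S_\delta$ cover $\mathcal S$. Those with nonempty interior are closed and cover a dense subset, so they cover $\mathcal S$ as well. Let $J_\delta$ be the Jacobian of $e$ on such a set. Splitting segments of $\mathcal S$ among these sets gives
$$\mathcal L_\alpha(e,\mathcal S)=\max\{\|J_\delta\|_\alpha\mid\operatorname{int}\mathcal S_\delta\ne\emptyset\}.$$

Take $n+1$ copies of the formulation that share the same $\delta$, with graph variables $(x^i,e^i)$, $i=0,\dots,n$. For a constant $\varepsilon>0$, require
$$[\,x^1-x^0\ \cdots\ x^n-x^0\,]=\varepsilon I,\qquad[\,e^1-e^0\ \cdots\ e^n-e^0\,]=\varepsilon J.$$
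In any solution, $\mathcal S_\delta$ contains a full-dimensional simplex, and hence $J=J_\delta$. For small $\varepsilon$, every $\delta$ with $\operatorname{int}\mathcal S_\delta\neq\emptyset$ is feasible. Finally, $\|J\|_\alpha$ is the maximum of $a^\top Jv$ over the vertices $v$ of the unit ball and $a$ of the dual ball. As in (i), this takes at most $n+m$ binaries and $O(nm)$ products.

For rational data, it remains to choose the constants. Whatever the bits, the coefficients of the frozen maps have encoding length polynomial in that of the data. We choose, in this order, the box radii, $\gamma$, $\Gamma$ and $\varepsilon$.

- The radii and $\Gamma$ must bound basic solutions of rational linear systems, and fixed affine expressions in them.
- The constant $\gamma$ must keep every $\mathcal Q_j$ of a realized pattern nonempty. The largest admissible $\gamma\le1$ for one such set is the positive optimal value of a linear program.
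- The same is true of $\varepsilon$ for each full-dimensional $\mathcal S_\delta$.

At each stage, one polynomial bounds the encoding lengths of all systems involved. Nonzero entries of their basic solutions, and nonzero optimal values, then have modulus between $2^{-\pi}$ and $2^{\pi}$ for a polynomially bounded $\pi$ known in advance [15, Ch. 10]. These bounds provide the constants without any enumeration. ■

**Example 1.** Let $n=2$, $m=1$, $p=30$ and $M=\ell=2$, and take the law (4) with two hidden layers of width 250. The MILP of [1] for $\bar e_\alpha$ has at least $500+3\cdot30\cdot62=6080$ binaries. Here $q_{\rm NN}=40$ and $q_\Phi=15$, so Theorem 3 needs at most 58. □

Condition (6) is only sufficient, and [1] leaves exponential stabilization for future work. Checking the decrease of $\Psi$ directly, in the manner of [3, 5], gives an exact test of the decay estimate. The case $b=0$ certifies exponential stability.

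**Proposition 1.** Let $b\in[0,1)$ and $\rho\in(0,1)$. There is an MILP with $q_{\rm NN}+\beta(\ell+pM,1)$ binaries whose optimal value is nonpositive if and only if every trajectory of (1) under $\Phi_{\rm NN}$ with $x(0)\in\mathcal S$ satisfies
$$u(k)\in\mathcal U,\qquad\Psi(x(k))\le\max\{\rho^k\Psi(x(0)),b\}\qquad\text{for all }k\ge0.\quad\square$$

*Proof.* The stated property is equivalent to $\Phi_{\rm NN}(\mathcal S)\subseteq\mathcal U$ together with
$$\Psi^+(x,\Phi_{\rm NN}(x))\le\max\{\rho\Psi(x),b\}\qquad\text{for all }x\in\mathcal S.\tag{14}$$
Necessity follows from the first step of the trajectories, and sufficiency follows by induction.

To the formulation of Theorem 1, with $\mathcal S\subseteq[-R,R]^n$, add $Fx\le\mathbf 1$, $b\le t\le1$ and $\rho Fx\le t\mathbf 1$. Let $g$ stack $Du-d$ and the vectors $F(A_ix+B_iu)-t\mathbf 1$. Maximize $\chi^\top g$, where $\chi$ is an $(\ell+pM,1)$-selector. The objective is nonincreasing in $t$, whose least feasible value is $\max\{\rho\Psi(x),b\}$. The optimal value is therefore the largest violation of the two conditions. ■

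A network that passes the test with $0<b\le\rho$ can be made exponentially stabilizing without retraining. We use the bias homogenization presented in [16], where it is credited to Tang et al. A different state-dependent scaling is used in [17] to reach small target sets in predictive control.

**Proposition 2.** Suppose that (14) holds with $0<b\le\rho<1$. Let $\Phi^\sigma$ be obtained from (5) by multiplying every bias by
$$\sigma(x)=\min\{1,\rho\Psi(x)/b\}.$$
Then $\Psi^+(x,\Phi^\sigma(x))\le\rho\Psi(x)$ on $\mathcal S$. If $\Phi_{\rm NN}(\mathcal S)\subseteq\mathcal U$, then also $\Phi^\sigma(\mathcal S)\subseteq\mathcal U$. □

*Proof.* Positive homogeneity of the ReLU gives $\Phi^\sigma(0)=0$ and $\Phi^\sigma(x)=\sigma(x)\Phi_{\rm NN}(x/\sigma(x))$ for $x\ne0$. If $\sigma(x)=1$, the decrease follows from (14). If $0<\sigma(x)<1$, then $y=x/\sigma(x)$ satisfies $\Psi(y)=b/\rho\le1$, and
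$$\Psi^+(x,\Phi^\sigma(x))=\sigma(x)\Psi^+(y,\Phi_{\rm NN}(y))\le\sigma(x)b=\rho\Psi(x).$$
The input claim holds because $\mathcal U$ is convex and contains the origin. ■

With skip connections, computing $\sigma$ takes $p$ additional ReLUs. In the setting of §2.2, condition (6) gives
$$\Psi^+(x,\Phi_{\rm NN}(x))\le\lambda\Psi(x)+(\rho-\lambda)b\le\max\{\rho\Psi(x),\rho b\}.$$
Proposition 2 then applies with $\rho b$ in place of $b$. The error condition of [1] thus yields exponential stability at rate $\rho$, after a modification of the controller that is confined to $b\mathcal S$.

## 6 Optimality, network depth and discussion

### 6.1 Bounding the number of integer variables from below

We now show that (8) cannot be improved substantially. The proof combines the midpoint argument of [18] with a wide version of the approximation of the square in [19].

**Theorem 4.** Let $n_j>n$ for all $j$, and let $R>0$. There is a network with these widths that has the following property. If its graph over $[-R,R]^n$ is a coordinate projection of $\mathcal C\cap(\mathbb R^a\times\mathbb Z^q)$ for some convex set $\mathcal C$, then
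$$q\ge n\sum_{j=1}^L\log\big\lfloor(n_j-1)/n\big\rfloor\ge q_{\rm NN}-5nL.\quad\square$$

*Proof.* Suppose that a continuous map $f$ on the box is affine on nonempty open sets $\mathcal O_1,\dots,\mathcal O_Q$, with pairwise distinct Jacobians $J_1,\dots,J_Q$. We claim that any such representation of its graph has $2^q\ge Q$.

For $i\neq k$, the function $f(x)+f(y)-2f((x+y)/2)$ cannot vanish on a nonempty open subset of $\mathcal O_i\times\mathcal O_k$. Indeed, replacing $(x,y)$ by $(x+h,y-h)$ changes it by $(J_i-J_k)h$. It is therefore nonzero on an open dense subset.

We can thus choose $x_i\in\mathcal O_i$ so that no midpoint of two of the points $(x_i,f(x_i))$ lies on the graph. Lift these points to $\mathcal C\cap(\mathbb R^a\times\mathbb Z^q)$. If $Q>2^q$, two lifts have integer parts that agree modulo 2. Their midpoint then lies in $\mathcal C\cap(\mathbb R^a\times\mathbb Z^q)$, a contradiction.

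It remains to construct the network. On $[0,1]$, let $\varphi(t)=t(1-t)$, and let $\varphi_k$ be its linear interpolant at the multiples of $1/k$. Let $Z_k$ be the linear interpolant of $i/k\mapsto i\bmod2$. Checking each cell gives
$$\varphi=\varphi_k+k^{-2}\,\varphi(Z_k(\cdot)).$$
Put $k_j=\lfloor(n_j-1)/n\rfloor$, $K=k_1\cdots k_L$, $t_0=t$ and $t_j=Z_{k_j}(t_{j-1})$. The map $t\mapsto t_L$ sends each cell of length $1/K$ affinely onto $[0,1]$, so $\varphi(t)-\varphi_K(t)=K^{-2}\varphi(t_L)$. Iterating the identity above therefore gives
$$\varphi_K(t)=\sum_{j=1}^L(k_1\cdots k_{j-1})^{-2}\varphi_{k_j}(t_{j-1}).$$

Both $Z_k$ and $\varphi_k$ are linear combinations of the $k$ neurons $(t-i/k)_+$, $0\le i<k$. Hence $\sum_{i=1}^n\varphi_K(x_i)$ is computed on $[0,1]^n$ with $nk_j$ neurons in layer $j$, plus one that carries the nonnegative running sum. This fits within the given widths, and the function has $K^n$ distinct gradients. Rescaling the input to $[-R,R]^n$ proves the first inequality.

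The second inequality follows from $1+n_j/n\le k_j+2$ and $\lceil\log(k+2)\rceil\le\log k+2$ for all integers $k\ge1$. ■

**Example 1** (Cont'd). Theorem 1 uses 40 binaries for every network with two inputs and two hidden layers of width 250. By Theorem 4, some such network needs at least 28 integer variables, whatever the size of the formulation. □

### 6.2 Networks with bounded gains and random biases

Bounded gradients and random biases are known to limit the expected number of affine regions, regardless of depth [20]. Lemma 2 turns this effect into a small formulation.

Fix the weights and $R$. Let $\Lambda>0$ be such that, for all biases, every hidden pre-activation is $\Lambda$-Lipschitz with respect to the $\infty$-norm. For instance, $\Lambda=\sqrt n$ works when all weight matrices have spectral norm at most one.

**Proposition 3.** Let the hidden biases be independent, with densities bounded by $\vartheta$. For $\eta\in(0,1)$, set
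$$t=\max\{1,\lceil\log(4N\Lambda R\vartheta)\rceil\},\qquad k=nt+\lceil\log(1/\eta)\rceil.$$
With probability at least $1-\eta$, the graph of $\Phi_{\rm NN}$ over $[-R,R]^n$ has a formulation with $nt+k$ binaries and size $O((L+k)N+m)$. □

*Proof.* Divide the box into $2^{nt}$ cubes of half-side $h=2^{-t}R$. The centre $\xi$ of a cube is an affine function of $nt$ binaries.

For a threshold $a\in\{0,\pm\Lambda h\}$ and a variable $s\in[0,1]^{n_j}$, identity (11) expresses $s^\top(\zeta^j(\xi)-a\mathbf 1)$ through linear terms and products with bits. Lemma 2 therefore forces the bits $[z^j(\xi)>a]$, layer after layer. Here the frozen maps use the bits obtained for $a=0$. Since there are finitely many centres, a small $\gamma$ makes these constraints feasible for all of them.

Call a neuron *undecided* if its pre-activation at $\xi$ lies in $(-\Lambda h,\Lambda h]$. Every other neuron keeps its activation state throughout the cube, and we assign it that state. To the $i$-th undecided neuron we assign the $i$-th of $k$ further binaries, or zero if $i>k$. Counting as in Lemma 1, this takes $O(kN)$ gates.

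We feed the resulting pattern to (13). The system has the stated size and is always sound. It is complete if no centre has more than $k$ undecided neurons.

Fix a centre and order the neurons by layers. Conditionally on the preceding biases, a neuron is undecided with probability at most $2\Lambda h\vartheta\le1/(2N)$. At least $k$ neurons are thus undecided with probability at most $\binom Nk(2N)^{-k}\le2^{-k}$. A union bound over the centres gives a failure probability of at most $2^{nt-k}\le\eta$. ■

For given biases, the sufficient condition for completeness can be checked by maximizing the number of undecided neurons. This is an MILP with $nt$ binaries.

### 6.3 Limitations

Fewer binaries do not guarantee a faster solution. Solving one linear program per codeword costs about as much as enumerating the affine regions in the worst case, and hardness results indicate that an exponential dependence on $n$ cannot be avoided in general [21]. We have not tested the formulations numerically, and their linear relaxations may be weak.

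The constants $\gamma$ and $\Gamma$ may be badly scaled. They must nevertheless be chosen validly, since an incomplete formulation could miss a violating state. Finally, Theorem 4 concerns formulations of the graph of the network. It does not cover arbitrary MILPs with the same optimal value, and we do not claim that $q_\Phi$ is optimal.

## 7 Conclusion

For fixed depth and fixed state and input dimensions, the error and Lipschitz certificates of a ReLU controller can be computed exactly by MILPs of linear size with logarithmically many binaries. Neither the LICQ nor general position is needed. The key step is to force the activation pattern of a whole layer from $n$ selected hyperplanes. When all widths exceed $n$, the resulting count for the graph of the network is worst-case optimal up to $5nL$. The same formulation gives an exact test of the contraction guarantee, and rescaling the biases turns the certified ultimate bound into exponential stability. It remains open how strong the linear relaxations of such formulations can be made.
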